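# Learning on Power Law Graphons Requires Power Law Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

In a classical mean field game, aversion to crowds makes the equilibrium unique and learnable. We ask whether this remains true on the power law graphon, the basic example for sparse graphon mean field games. Agents share the same dynamics and rewards, and each pays a nondecreasing function $f$ of the mass of her neighbors in her own state. For every tail exponent and every nonconstant, absolutely continuous $f$ we prove a dichotomy. If $f(g)=f(0)+cg^k$, the equilibrium neighborhood mean fields are unique, Online Mirror Descent (OMD) converges in the last iterate, and approximate equilibria can be computed in polynomial time. This holds although the usual monotonicity assumption fails for $k\neq1$. For every other $f$, games with a single decision simulate arbitrary binary linear games together with their learning dynamics. As a result, there can be exponentially many equilibria, OMD can stay away from equilibrium forever, and computing an approximate equilibrium is PPAD-hard. For instance, the costs $g$ and $g^2$ are tractable while $g+g^2$ is not.

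## 1 INTRODUCTION

People choosing a venue, a communication channel or a product often prefer the options that few of their contacts use. Mean field games (MFGs) (Huang et al., 2006; Lasry and Lions, 2007) describe such large systems when everybody interacts with everybody. Crowd aversion is then the standard example of Lasry–Lions monotonicity. The particular shape of the increasing congestion cost is irrelevant, because equilibria minimize a convex potential (Beckmann et al., 1956; Geist et al., 2022).

Monotonicity also underlies many learning guarantees. Pérolat et al. (2021) use it to prove convergence of continuous time Online Mirror Descent (OMD). More recent schemes for monotone MFGs are analyzed by Isobe et al. (2024) and Bayraktar et al. (2026).

Graphon MFGs (Caines and Huang, 2021; Cui and Koeppl, 2022) add a network to the model. Since many real networks have heavy-tailed degrees (Barabási and Albert, 1999), Fabian et al. (2023) introduced MFGs on $L^p$ graphons (LPGMFGs) and applied OMD on the power law graphon. Their convergence theorem assumes a strict form of weak monotonicity, which they interpret as a preference for uncrowded areas. For regularized monotone graphon MFGs, Zhang et al. (2023) later obtained rates for averaged iterates, and Dong et al. (2024) for the last iterate. These results take monotonicity as a hypothesis. To our knowledge, it has not been asked which forms of crowd aversion actually make a game on the power law graphon learnable.

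The closest negative results allow the interaction to be designed freely. Yardim et al. (2024) prove PPAD-completeness for MFGs whose non-monotone rewards are part of the input. In routing games with class-specific costs, equilibria need not be unique (Milchtaich, 2005) and are PPAD-hard to compute (Klimm and Warode, 2020). In our setting one cost function is fixed in advance and shared by all agents and states, and agents differ only through their degree. A precedent for classifying cost functions is the work of Harks and Klimm (2012) on pure equilibria of weighted congestion games. See also Harks (2026) for monotonicity, uniqueness and learning in atomic splittable games.

This paper makes the following contributions: (i) we determine exactly which congestion costs guarantee uniqueness and convergence of OMD on the power law graphon; (ii) for these costs we prove last-iterate convergence without regularization, in a range where weak monotonicity fails; (iii) for all other costs we prove a simulation theorem that covers equilibria as well as OMD trajectories over unbounded time; (iv) we deduce exponential multiplicity, permanent non-convergence and PPAD-hardness for each such cost.

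## 2 POWER LAW GRAPHONS

**Basic Notions.** An $L^p$ graphon is a symmetric function in $L^p([0,1]^2)$. Such functions are limits of sparse graphs after normalization by the edge density (Borgs et al., 2019). We fix $a\in(0,1)$ and consider the power law graphon
$$W(\alpha,\beta)=w(\alpha)w(\beta),\qquad w(\alpha)=(1-a)\alpha^{-a},\qquad \alpha,\beta\in\mathcal I=(0,1].$$
Since $\int_{\mathcal I}w=1$, the number $w(\alpha)\ge 1-a$ is the degree of agent $\alpha$ relative to the average degree. We have $W\in L^p$ exactly when $ap<1$.

**Loads.** Suppose that agent $\alpha$ has state distribution $\mu_t^\alpha$ at time $t$. Her neighborhood mean field is
$$\mathbb G_t^\alpha=\int_{\mathcal I}W(\alpha,\beta)\mu_t^\beta\,d\beta=w(\alpha)\,m_t,\qquad m_t:=\int_{\mathcal I}w(\beta)\mu_t^\beta\,d\beta .$$
We call $m=(m_t)_t$ the *load*. All agents see the same load, each on her own scale.

## 3 MODEL

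**Mean Field Model.** We use the LPGMFG model of Fabian et al. (2023) with finite state and action spaces $\mathcal X,\mathcal U$, times $t=0,\dots,T-1$ and initial distribution $\mu_0$. As in their convergence theorem, the transition kernel $P(x'\mid x,u)$ does not depend on the mean field. An *$f$-game* is such a game on $W$ with reward
$$r(x,u,\mathbb G)=r_0(x,u)-f(\mathbb G(x)).$$
None of $\mu_0,P,r_0,f$ depends on the agent. The following assumption holds throughout.

**Assumption 1.** The function $f\colon[0,\infty)\to\mathbb R$ is nondecreasing, nonconstant and absolutely continuous on bounded intervals.

We call $f$ a *power cost* if $f(g)=f(0)+cg^k$ for some $c,k>0$.

A policy ensemble $\boldsymbol\pi=(\pi^\alpha)_{\alpha\in\mathcal I}$ is a measurable family of Markov policies. We do not require it to be Lipschitz in $\alpha$. It generates distributions $\mu_t^\alpha$ and a load $m$. The expected reward of agent $\alpha$ under a policy $\pi$ and her exploitability are
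$$J_\alpha^m(\pi)=\mathbb E^\pi\sum_{t=0}^{T-1}\big[r_0(X_t,U_t)-f\big(w(\alpha)m_t(X_t)\big)\big],\qquad \Delta J_\alpha(\boldsymbol\pi)=\max_\pi J^m_\alpha(\pi)-J^m_\alpha(\pi^\alpha).$$

**Definition 1.** An ensemble $\boldsymbol\pi$ is an *$\varepsilon$-NE* if $\{\alpha:\Delta J_\alpha(\boldsymbol\pi)>\varepsilon\}$ has Lebesgue measure at most $\varepsilon$. A $0$-NE is a *Nash equilibrium* (NE).

If the total exploitability $\Delta J=\int_{\mathcal I}\Delta J_\alpha\,d\alpha$ is at most $\varepsilon^2$, then $\boldsymbol\pi$ is an $\varepsilon$-NE. Duplicating an action can already make equilibrium policies non-unique, so we ask for uniqueness of the load.

**Monotonicity.** A game is *weakly monotone* if all ensembles $\boldsymbol\pi,\boldsymbol\pi'$, with loads $m,m'$, satisfy
$$\int_{\mathcal I}\big[J^m_\alpha(\pi^\alpha)-J^m_\alpha(\pi'^\alpha)+J^{m'}_\alpha(\pi'^\alpha)-J^{m'}_\alpha(\pi^\alpha)\big]\,d\alpha\le0. \tag{1}$$
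On a constant graphon this holds for every nondecreasing $f$. On the power law graphon it is exceptional.

**Proposition 1.** *All $f$-games are weakly monotone if and only if $f$ is affine.*

All proofs are given in the supplementary material.

## 4 LEARNING LPGMFGS WITH CROWD AVERSION

**Online Mirror Descent.** Let $Q^{\boldsymbol\pi,\alpha}_t(x,u)$ be the action-value function of $\pi^\alpha$ for agent $\alpha$, given the load of $\boldsymbol\pi$. OMD keeps scores $y^\alpha_{\tau,t}(x,u)$, initially zero, and plays $\pi^\alpha_{\tau,t}(u\mid x)\propto\exp y^\alpha_{\tau,t}(x,u)$. Its continuous time version (CTOMD) is
$$y_\tau=\int_0^\tau Q^{\boldsymbol\pi_{\tau'}}\,d\tau'.$$
The discrete version has step sizes $\gamma_i\in(0,1]$ with $\sum_i\gamma_i=\infty$. With $\tau_i=\gamma_0+\dots+\gamma_{i-1}$, it sets $y_{\tau_{i+1}}=y_{\tau_i}+\gamma_iQ^{\boldsymbol\pi_{\tau_i}}$, and we keep $y_\tau$ constant on $[\tau_i,\tau_{i+1})$.

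A *run* is any solution of either version. It *converges* if, for every $\varepsilon>0$, the ensemble $\boldsymbol\pi_\tau$ is an $\varepsilon$-NE for all large $\tau$. Our main result is the following.

**Theorem 1.** *The following statements are equivalent.*

1. *$f$ is a power cost.*
2. *In every $f$-game, all NE have the same load.*
3. *In every $f$-game, OMD with $\gamma_i=1/(i+1)$ converges.*

Theorems 2 and 4 below strengthen the two directions.

**Power Costs.** For a power cost, define
$$\Phi(\boldsymbol\pi)=\frac{c}{k+1}\sum_{t,x}m_t(x)^{k+1}-\int_{\mathcal I}w(\alpha)^{1-k}\,\mathbb E^{\pi^\alpha}\sum_tr_0(X_t,U_t)\,d\alpha .$$
The weight $w^{1-k}$ restores the monotonicity lost in Proposition 1. Reweighting players goes back to Rosen (1965), and it is familiar from routing with heterogeneous values of time (Yang and Huang, 2004).

In computational statements, $a$ is rational, $f$ is fixed, the game has rational data with $|r_0|\le1$, and $T$ is given in unary. The output is a *step policy*: finitely many intervals of agents with rational endpoints, each with one rational policy. This is the format of the equivalence class method used by Fabian et al. (2023).

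**Theorem 2.** *Let $f(g)=f(0)+cg^k$ and $\bar k=\min(k,1)$. In every $f$-game the following hold.*

*(a) NE exist. They are the minimizers of $\Phi$, and they share one load $m^*$.*

*(b) CTOMD and OMD with $\gamma_i=1/(i+1)$ converge, and their loads tend to $m^*$.*

*(c) If $W\in L^{1+k}$, then CTOMD satisfies*
$$\Phi(\boldsymbol\pi_\tau)-\min\Phi\le\frac{T\log|\mathcal U|}{\tau}\int_{\mathcal I}w^{1-k}d\alpha,\qquad \int_{\mathcal I}w^{1-k}\Delta J_\alpha(\boldsymbol\pi_\tau)\,d\alpha=O\big(\tau^{-\bar k/(1+\bar k)}\big).$$

*(d) If $c,k$ are rational, an $\varepsilon$-NE can be computed in time polynomial in $1/\varepsilon$ and the input size.*

**All Other Costs.** A *binary linear game* consists of a vector $b\in[-1,1]^n$ and a matrix $A\in\mathbb R^{n\times n}$ whose absolute row and column sums are at most one. There are $n$ populations. The members of population $j$ choose signs with average $z_j$, and they prefer the sign of
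$$g_j(z)=(Az+b)_j .$$
We call $z\in\mathbb R^n$ a *$\delta$-solution* if $|z_j|\le1+\delta$ and $|g_j(z)|-z_jg_j(z)\le\delta$ for all $j$. Mirror descent in this game reads $z_j(\tau)=\tanh\int_0^\tau g_j(z(\tau'))\,d\tau'$.

**Theorem 3.** *Suppose that $f$ is not a power cost, and let $\delta\in(0,1)$. There is $C=C(a,f,\delta)$ with the following property. For every binary linear game $(A,b)$ there are an $f$-game with $T=2$, $|\mathcal X|=5n+4$, $|\mathcal U|=10$, $|r_0|\le1$, and an affine function $z\in\mathbb R^n$ of its load, such that:*

*(a) For every $(2n)^{-C}$-NE, $z$ is a $\delta$-solution.*

*(b) If $\sigma\in\{\pm1\}^n$ satisfies $\sigma_jg_j(\sigma)\ge\delta$ for all $j$, then some NE has $\|z-\sigma\|_\infty\le\delta$.*

*(c) There are $\Lambda>0$ and a nonincreasing function $\chi\ge0$ with $\int_0^\infty\chi\le\delta$ such that the following holds for every run. If $z(\tau)$ is the value of $z$ at $\boldsymbol\pi_{\Lambda\tau}$ and $\Theta(\tau)=\int_0^\tau g(z(\tau'))\,d\tau'$, then for all $\tau\ge0$ and all $j$,*
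$$\tanh\big(\Theta_j(\tau)-\delta(1+\tau)\big)-\delta-\chi(\tau)\le z_j(\tau)\le\tanh\big(\Theta_j(\tau)+\delta(1+\tau)\big)+\delta+\chi(\tau).$$

*(d) If $a,A,b$ are rational, the game and the map $z$ have rational data. For fixed $a,f,\delta$ they are computable in polynomial time.*

The idea is as follows. Unless $f$ is a power cost, there are two degrees at which agents disagree about the relative marginal cost of two crowding levels. A menu of actions, as in screening problems (Mussa and Rosen, 1978), separates the agents near these degrees from the others. The first group reacts strongly to every imbalance it perceives and thereby removes it. What remains is invisible to the first group but visible to the second, and it can be made to carry any prescribed matrix $A$.

**Theorem 4.** *Suppose that $f$ is not a power cost.*

*(a) For every $n$ there is an $f$-game with $5n+4$ states whose set of NE loads has at least $2^n$ connected components.*

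*(b) There are an $f$-game with $14$ states and numbers $\varepsilon_0,\tau_*>0$ such that, in every run, $\boldsymbol\pi_\tau$ is not an $\varepsilon_0$-NE for any $\tau\ge\tau_*$. In particular, $\Delta J(\boldsymbol\pi_\tau)\ge\varepsilon_0^2$ for all $\tau\ge\tau_*$.*

*(c) If $a$ is rational, there is a constant $C$ such that computing an $|\mathcal X|^{-C}$-NE of an $f$-game is PPAD-hard.*

*All three statements hold with $T=2$ and ten actions.*

One game in (b) defeats CTOMD and all admissible step size sequences at once. The failure therefore cannot be repaired by taking smaller steps.

## 5 EXAMPLES

**Beach Bar Process.** The Beach Bar game of Fabian et al. (2023) has $f(g)=3g$, so it belongs to the only class that is always weakly monotone. Theorem 2 gives convergence directly on the unbounded graphon for every $a$. For $a<1/2$, the last iterate of CTOMD has exploitability $O(\tau^{-1/2})$. Convergence persists if $3g$ is replaced by $\sqrt g$, $g^2$ or the traffic cost $1+0.15g^4$.

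**Saturating and Mixed Costs.** The functions $\min(1,g)$, $\log(1+g)$ and $1-e^{-g}$ are natural Lipschitz models of crowd aversion, and Theorem 4 applies to each. It also applies to $g+c'g^2$ for every $c'>0$. The tractable costs are thus not closed under addition or under small perturbations.

**Proportions Instead of Counts.** Suppose that agents pay $f(\mathbb G(x)/\mathbb G(\mathcal X))$ instead. This equals $f(m_t(x))$ for all agents, so the game is a classical monotone MFG with population measure $w(\alpha)\,d\alpha$, whatever $f$ is. The dichotomy arises because agents react to the number of neighbors in their state, as opposed to the proportion.

## 6 CONCLUSION

On the power law graphon, crowd aversion guarantees uniqueness and convergence of OMD exactly when the cost is itself a power law. Weak monotonicity covers only the exponent one, and every cost outside the power family can express general binary linear games. Our results concern the limiting game, and the negative ones are worst-case statements with constants that we have not optimized. They are consistent with good performance of OMD on particular models. Graphons of higher rank and transition kernels that depend on the mean field are natural next cases.

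---

# SUPPLEMENTARY MATERIAL

Section A describes the construction behind Theorem 3 and states three lemmas. Section B proves Theorem 2, and Sections C to E prove the lemmas. Sections F to H prove Theorems 3 and 4 and Proposition 1. Adding a constant to $f$ changes neither equilibria nor the policies of a run, so we assume $f(0)=0$.

## A OVERVIEW

*Proof of Theorem 1.* Statement 1 implies the other two by Theorem 2(a,b). If it fails, both others fail by Theorem 4(a,b). ∎

For the rest of this section, $f$ is not a power cost.

**Lemma 1.** *There are a rational $q\in(0,1)$ and points $0<s_1<s_3$ with the following properties. The function*
$$v(s)=\big(sf'(s),\,sf'(qs)\big)$$
*is defined at $s_1$ and $s_3$, both are Lebesgue points of $v$, and $v(s_1),v(s_3)$ are linearly independent.*

Fix these objects and put
$$q_1=1,\qquad q_2=q,\qquad \varphi(s)=f(s)+f(qs),\qquad \nu(ds)=\tfrac{1-a}{a}\,s^{-1/a}ds\ \text{ on }(0,\infty).$$

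**Lemma 2.** *For every integer $K\ge2$ there are rational numbers $0<\theta_1<\dots<\theta_4$, $\nu_0>0$, $h>0$, $d_0\in(0,q)$, rational vectors $v^1,v^3$ with $\|v^\ell-v(s_\ell)\|_\infty\le K^{-2}$, and disjoint bounded Borel sets $S_0,\dots,S_4\subset(0,\infty)$ such that, with $\theta_0=-\infty$ and $\theta_5=\infty$:*

*(a) $\theta_\ell+2h\le\varphi\le\theta_{\ell+1}-2h$ on $S_\ell$.*

*(b) $|\nu(S_\ell)-\nu_0|\le K^{-2}\nu_0$ for $\ell\in\{1,3\}$, and the complement of $\bigcup_\ell S_\ell$ has $\nu$-measure at most $K^{-2}\nu_0$.*

*(c) For $\ell\in\{1,3\}$, $s\in S_\ell$, $i\in\{1,2\}$ and $|d|\le d_0$,*
$$\big|f(s(q_i+d))-f(s(q_i-d))-2v_i^\ell d\big|\le K^{-2}|d|.$$

We take $K$ large. In Sections A, E and F, **constants in $O(\cdot)$ depend only on $f$ and the objects of Lemma 1**. They do not depend on $K,n,A,b$, the policy or time.

Let $\mathbf 1=(1,1)$, and let $e\in\mathbb R^2$ solve $v^1\cdot e=0$, $v^3\cdot e=1$. Define
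$$\kappa_1=v^1\cdot\mathbf 1,\qquad\kappa_3=\sum_iv_i^3e_i^2,\qquad B=A+\kappa_3I,\qquad B'=(v^3\cdot\mathbf 1)B-I.$$
The vector $v(s_1)$ is nonnegative and nonzero, so $\kappa_1>0$ and $1/\kappa_1=O(1)$. By linear independence, $e$ and $\kappa_3$ are $O(1)$. Hence so are the absolute row and column sums of $B$ and $B'$.

**Types.** Choose $L\ge4n+2$, polynomially bounded in $n$, with $(1-a)/L<\inf S_1$. We identify agent $\alpha$ with her *type* $s=w(\alpha)/L$. Since $\int_0^\alpha w=\alpha^{1-a}$, the law of the type under $w(\alpha)\,d\alpha$ is $\omega\nu$ restricted to $[(1-a)/L,\infty)$, where
$$\omega=\big((1-a)/L\big)^{(1-a)/a}.$$
The range of types thus has $\nu$-measure $1/\omega$ and contains $S_1$ and $S_3$. In particular $\omega\nu_0\le2$. If $a=a_1/a_2$ with positive integers $a_1,a_2$, we take $L=(1-a)(C_0n)^{a_1}$ for a large integer $C_0$. Then $L$ and $\omega$ are rational.

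**The Game.** The states are:

- start states $j\in[n]=\{1,\dots,n\}$, on which $\mu_0$ is uniform;
- states $(l,i,\varsigma)$ with $l\in[n]$, $i\in\{1,2\}$, $\varsigma\in\{\pm1\}$;
- three states $o_1,o_2,o_3$ and a sink.

All states other than start states are absorbing and have $r_0=0$, so only the action at time $0$ matters. An action $(\ell,\sigma)$ consists of a *tier* $\ell\in\{0,\dots,4\}$ and a sign $\sigma\in\{\pm1\}$. Define vectors in $\mathbb R^2$ by
$$p^1_{jl}=K\,1_{\{j=l\}}\mathbf 1,\qquad p^3_{jl}=1_{\{j=l\}}\,e-B_{jl}\mathbf 1,\qquad p^0_{jl}=p^2_{jl}=p^4_{jl}=0.$$
For small $\xi,\eta>0$, put $\lambda=2\eta^2\omega\nu_0/n$ and
$$\begin{aligned}
L\,P\big((l,i,\varsigma)\mid j,(\ell,\sigma)\big)&=q_i+\varsigma\sigma\eta\,(p^\ell_{jl})_i,\\
L\,P\big(o_i\mid j,(\ell,\sigma)\big)&=q_i-\xi\ell\qquad(i=1,2),\\
L\,P\big(o_3\mid j,(\ell,\sigma)\big)&=2\xi\ell,\\
L\,r_0\big(j,(\ell,\sigma)\big)&=-\xi(\theta_1+\dots+\theta_\ell)+1_{\{\ell=3\}}\sigma\lambda b_j .
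\end{aligned}$$
For every action these probabilities sum to $(2n+1)(1+q)/L\le1$. The remaining probability leads to the sink.

Given an ensemble, define
$$z_j^\ell=\frac1{\omega\nu_0}\int_{\mathcal I}w(\alpha)\big[\pi_0^\alpha((\ell,+1)\mid j)-\pi_0^\alpha((\ell,-1)\mid j)\big]\,d\alpha,$$
and put
$$z=z^3,\qquad\zeta=Kz^1-B^\top z,\qquad R=\|z^1\|_\infty+\|z\|_\infty .$$
The vector $\zeta$ is the imbalance perceived by the types in $S_1$.

**Lemma 3.** *There are rational $\xi,\eta>0$, independent of $n,A,b$, with $\xi h\le K^{-2}$, $\eta^2\le\xi hK^{-2}$ and $\lambda\le1$, such that the above defines an $f$-game with $|r_0|\le1$ in which $z$ is an affine function of the load. Moreover, for every ensemble, every agent of type $s\in S_\ell$ and every start state $j$, the following hold at time $0$.*

*(a) The value $LQ$ of every action outside tier $\ell$ is at least $\xi h$ below that of both actions in tier $\ell$.*

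*(b) The number $D_j(s)=\frac L2\big[Q(j,(\ell,+1))-Q(j,(\ell,-1))\big]$ satisfies $|D_j(s)|\le\xi h/4$, and*
$$D_j(s)=-\lambda\big[K\kappa_1\zeta_j+O(R)\big]\qquad\text{if }\ell=1, \tag{2}$$
$$D_j(s)=\lambda\big[g_j(z)+(B'\zeta)_j+O(R/K)\big]\qquad\text{if }\ell=3. \tag{3}$$

## B PROOF OF THEOREM 2

We represent a policy by its occupation measure $\rho_t(x,u)=\mu_t(x)\pi_t(u\mid x)$. These measures form the polytope given by nonnegativity and the forward equation. Both $J_\alpha^m$ and the load are linear in them.

Let
$$\mathcal D(m',m)=\sum_{t,x}\Big[\frac{m'_t(x)^{k+1}-m_t(x)^{k+1}}{k+1}-m_t(x)^k\big(m_t'(x)-m_t(x)\big)\Big].$$
This is nonnegative and vanishes only for $m'=m$. The identity $w^{1-k}f(wm)=c\,w\,m^k$ gives
$$\Phi(\boldsymbol\pi')-\Phi(\boldsymbol\pi)=\int_{\mathcal I}w^{1-k}\big[J^m_\alpha(\pi^\alpha)-J^m_\alpha(\pi'^\alpha)\big]\,d\alpha+c\,\mathcal D(m',m). \tag{4}$$
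All integrals are finite, since $w\ge1-a$ and $|J_\alpha^m|,|Q^{\boldsymbol\pi,\alpha}|\le Cw^k$. In this section $C$ may depend on the game.

**Part (a).** The measurable ensembles of occupation measures form a weak\* compact subset of $L^\infty$ on which $\Phi$ is continuous. Hence a minimizer $\boldsymbol\pi^*$ exists. Put
$$G(\boldsymbol\pi)=\Phi(\boldsymbol\pi)-\Phi(\boldsymbol\pi^*),\qquad E(\boldsymbol\pi)=\int_{\mathcal I}w^{1-k}\Delta J_\alpha(\boldsymbol\pi)\,d\alpha.$$
Taking $\boldsymbol\pi'=\boldsymbol\pi^*$ in (4) gives $G\le E$.

Next, obtain $\boldsymbol\pi'$ by moving each occupation measure a fraction $\vartheta\in(0,1]$ of the way to a measurable best response. Then $\mathcal D(m',m)\le2T\max(k,1)\vartheta^{1+\bar k}$, and (4) yields
$$E\le G/\vartheta+2Tc\max(k,1)\,\vartheta^{\bar k}. \tag{5}$$
Thus $E=0$ if and only if $G=0$, so the NE are the minimizers. Applying (4) at the NE $\boldsymbol\pi^*$ gives
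$$c\,\mathcal D(m,m^*)\le G(\boldsymbol\pi), \tag{6}$$
which proves uniqueness of the load.

We also note that $w^{1-k}\ge(1-a)(\varepsilon/2)^k$ on $[\varepsilon/2,1]$. By Markov's inequality,
$$E(\boldsymbol\pi)\le(1-a)(\varepsilon/2)^{k+2}\quad\Longrightarrow\quad\boldsymbol\pi\text{ is an }\varepsilon\text{-NE}. \tag{7}$$

**Part (b).** We use the performance difference identity (Kakade and Langford, 2002), which follows by telescoping the value function of $\pi^\alpha$:
$$J_\alpha^m(\pi')-J_\alpha^m(\pi^\alpha)=\sum_{t,x}\mu'_t(x)\big\langle\pi'_t(\cdot\mid x)-\pi_t^\alpha(\cdot\mid x),\,Q_t^{\boldsymbol\pi,\alpha}(x,\cdot)\big\rangle . \tag{8}$$
Here $\mu'$ is generated by $\pi'$. Consider the following weighted version of the Lyapunov function of Pérolat et al. (2021):
$$H_\tau=\int_{\mathcal I}w^{1-k}\sum_{t,x}\mu_t^{*\alpha}(x)\,\mathrm{KL}\big(\pi_t^{*\alpha}(\cdot\mid x)\,\big\|\,\pi^\alpha_{\tau,t}(\cdot\mid x)\big)\,d\alpha .$$
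It is nonnegative and $H_0\le T\log|\mathcal U|\int w^{1-k}$. As a function of the scores, each divergence equals $\log\sum_ue^{y(u)}-\langle\pi^*,y\rangle$ up to a constant, so its gradient is $\pi-\pi^*$. For CTOMD, (8) and (4) therefore give
$$\frac{dH_\tau}{d\tau}=\int_{\mathcal I}w^{1-k}\big[J_\alpha^{m_\tau}(\pi^\alpha_\tau)-J_\alpha^{m_\tau}(\pi^{*\alpha})\big]\,d\alpha\le-G(\boldsymbol\pi_\tau), \tag{9}$$
where $m_\tau$ is the load of $\boldsymbol\pi_\tau$.

In a discrete step of size $\gamma$, the Taylor remainder of each divergence is at most $\min(2\gamma\|Q\|_\infty,\gamma^2\|Q\|_\infty^2)$. Hence
$$H_{\tau_{i+1}}\le H_{\tau_i}-\gamma_iG(\boldsymbol\pi_{\tau_i})+C\gamma_i\psi(\gamma_i),\qquad\psi(\gamma)=\int_{\mathcal I}w\min(1,\gamma w^k)\,d\alpha .$$
For small $\vartheta>0$ we have $\psi(\gamma)\le\gamma^\vartheta\int w^{1+k\vartheta}\le C\gamma^\vartheta$. The error terms are thus summable when $\gamma_i=1/(i+1)$. For both algorithms we obtain $\int_0^\infty G(\boldsymbol\pi_\tau)\,d\tau<\infty$.

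Let $\tau'\ge\tau$, and let $\gamma(\tau)$ be the current step size, taken as zero for CTOMD. Between these times the scores of agent $\alpha$ change by at most $Cw^k(\tau'-\tau+\gamma(\tau))$. Occupation measures are bounded Lipschitz functions of the scores, and $\Phi$ is Lipschitz in them for the norm of $L^1(w\,d\alpha)$. Therefore
$$|G(\boldsymbol\pi_{\tau'})-G(\boldsymbol\pi_\tau)|\le C\psi\big(\tau'-\tau+\gamma(\tau)\big).$$
Since $\gamma(\tau)\to0$ and $\psi(0+)=0$, integrability forces $G(\boldsymbol\pi_\tau)\to0$. Now (5), (6) and (7) prove (b).

**Part (c).** The occupation measure of agent $\alpha$ has $\tau$-derivative at most $Cw^k$. If $\int w^{1+k}<\infty$, we may differentiate $\Phi(\boldsymbol\pi_\tau)$ under the integral. Using (4), (8) and $\dot\pi(u)=\pi(u)(Q(u)-\langle\pi,Q\rangle)$, we get
$$\frac{d}{d\tau}\Phi(\boldsymbol\pi_\tau)=-\int_{\mathcal I}w^{1-k}\sum_{t,x}\mu^\alpha_{\tau,t}(x)\operatorname{Var}_{\pi^\alpha_{\tau,t}(\cdot\mid x)}\big[Q_t^{\boldsymbol\pi_\tau,\alpha}(x,\cdot)\big]\,d\alpha\le0 .$$
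Together with (9), this gives $\tau G(\boldsymbol\pi_\tau)\le H_0$. The second bound follows from (5) with $\vartheta=\tau^{-1/(1+\bar k)}$.

**Part (d).** Divide $\mathcal I$ into $M$ equal intervals $\mathcal I_j$. On each, replace the occupation measures of $\boldsymbol\pi^*$ by their $w$-weighted average. This preserves the load. Since $w^{-k}$ is monotone and bounded by $(1-a)^{-k}$, the second term of $\Phi$ changes by at most
$$2T\sum_j\Big(\int_{\mathcal I_j}w\Big)\operatorname{osc}_{\mathcal I_j}\big(w^{-k}\big)\le2T(1-a)^{-k}M^{a-1}.$$
By (5) and (7), it suffices to make $G$ polynomially small in $\varepsilon/T$, so a polynomial $M$ is enough.

On ensembles that are constant on each $\mathcal I_j$, the function $\Phi$ is convex, has a polynomially bounded Lipschitz constant, and can be evaluated to any precision in polynomial time. Its domain is a rational polytope of polynomial description size. The ellipsoid method finds a rational approximate minimizer of such a function in polynomial time (Grötschel et al., 1988). Normalizing the occupation measures gives the step policy. ∎

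## C PROOF OF LEMMA 1

Suppose that $f(q\,\cdot)$ is a multiple of $f$ for every rational $q\in(0,1)$. Choose $s_0$ with $f(s_0)>0$ and set $\phi(q)=f(qs_0)/f(s_0)$. By continuity, $f(qs)=\phi(q)f(s)$ for all $q\in(0,1]$ and $s\ge0$. Taking $s=s_0/q$ shows that $\phi>0$. As $\phi$ is continuous and multiplicative, $\phi(q)=q^k$ for some $k$. Hence $f(s)=f(s_0)(s/s_0)^k$ for $s>0$, and continuity at zero gives $k>0$. This contradicts the assumption on $f$.

Thus $f$ and $f(q\,\cdot)$ are linearly independent for some rational $q\in(0,1)$. If $v$ took values in one line through the origin almost everywhere, integration would give a linear relation between these two absolutely continuous functions. Almost every point is a Lebesgue point at which $v$ is defined, so two such points have linearly independent values. ∎

## D PROOF OF LEMMA 2

The function $\varphi$ is continuous and nondecreasing with $\varphi(0)=0$. For $\ell\in\{1,3\}$ we have $\varphi'(s_\ell)>0$, because $v(s_\ell)$ is nonnegative and nonzero. Hence $0<\varphi(s_1)<\varphi(s_3)$.

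Let $\theta\uparrow\varphi(s_\ell)$ and $\theta'\downarrow\varphi(s_\ell)$. The preimages of $(\theta,\theta')$ and $[\theta,\theta']$ are intervals that contain $s_\ell$ and shrink to it. Both have $\nu$-measure $(c_\ell+o(1))(\theta'-\theta)$, where $c_\ell>0$ is the density of $\nu$ at $s_\ell$ divided by $\varphi'(s_\ell)$.

For rational $\nu_0\downarrow0$, choose rational $\theta_\ell<\varphi(s_\ell)<\theta_{\ell+1}$ with
$$c_\ell(\theta_{\ell+1}-\theta_\ell)=(1+o(1))\nu_0\qquad(\ell=1,3).$$
Start with the sets $S_\ell=\{s>0:\theta_\ell<\varphi(s)<\theta_{\ell+1}\}$ for $\ell=0,\dots,4$. They cover $(0,\infty)$ up to $\nu$-measure $o(\nu_0)$.

For $\ell\in\{1,3\}$, remove from $S_\ell$ the points where $v$ is undefined or differs from $v(s_\ell)$ by more than $K^{-2}/8$ in the maximum norm. By the Lebesgue point property, this removes measure $o(\nu_0)$. Fix $\nu_0$ so small that (b) holds with $K^{-2}/2$ in place of $K^{-2}$. Choose rational $v^\ell$ within $K^{-2}/8$ of $v(s_\ell)$.

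At each remaining point of $S_1$ or $S_3$, the quotient $[f(s(q_i+d))-f(s(q_i-d))]/d$ tends to $2v_i(s)$, which is within $K^{-2}/2$ of $2v_i^\ell$. So every remaining point satisfies (a), and (c) where it applies, once $h$ and $d_0$ are small enough. The set of points that violate (a) or (c), or exceed $1/h$, therefore decreases to the empty set as $h,d_0\downarrow0$. For small $h$ this set is bounded away from zero and has finite $\nu$-measure. Its measure thus tends to zero. Removing it for sufficiently small rational $h,d_0$ completes the proof. ∎

## E PROOF OF LEMMA 3

**Loads.** Averaging the transition probabilities over $\mu_0$, the policies and $w(\alpha)\,d\alpha$ gives $Lm_1(l,i,\varsigma)=q_i+\varsigma d_{l,i}$, where
$$d_l=\frac{\eta\omega\nu_0}{n}\sum_j\big(p^1_{jl}z^1_j+p^3_{jl}z_j\big)=\frac{\lambda}{2\eta}\big(\zeta_l\mathbf 1+z_le\big). \tag{10}$$
The vectors $\mathbf 1$ and $e\ne0$ are linearly independent, since $v^1\cdot\mathbf 1>0=v^1\cdot e$. Thus $z$ is an affine function of the load. As the load is an average of transition probabilities, we also have
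$$|d_{l,i}|=O(K\eta),\qquad|Lm_1(o_i)-q_i|\le4\xi\quad(i=1,2),\qquad Lm_1(o_3)\le8\xi. \tag{11}$$

**Action Values.** An agent of type $s$ pays $f(sLm_1(x))$ in state $x$ at time $1$. Up to a term that does not depend on the action,
$$LQ\big(j,(\ell,\sigma)\big)=\xi\sum_{\ell'=1}^{\ell}\big(\tilde\varphi(s)-\theta_{\ell'}\big)+\sigma D^\ell_j(s), \tag{12}$$
where
$$\tilde\varphi(s)=f(sLm_1(o_1))+f(sLm_1(o_2))-2f(sLm_1(o_3)),$$
$$D_j^\ell(s)=1_{\{\ell=3\}}\lambda b_j-\eta\sum_{l,i}(p^\ell_{jl})_i\big[f(s(q_i+d_{l,i}))-f(s(q_i-d_{l,i}))\big]. \tag{13}$$

**Parameters.** The set $S=\bigcup_\ell S_\ell$ is bounded. By (11) and continuity of $f$, we can choose a rational $\xi$ such that $|\tilde\varphi-\varphi|\le h/2$ on $S$ for every ensemble. We also require $4\xi\le q$, $4\xi\theta_4\le1$ and $\xi h\le K^{-2}$.

Next, $\sum_{l,i}|(p_{jl}^\ell)_i|=O(K)$ and $\lambda\le4\eta^2$. For a sufficiently small rational $\eta$, all transition probabilities are therefore nonnegative, and
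$$|d_{l,i}|\le d_0,\qquad\lambda\le1,\qquad\eta^2\le\xi hK^{-2},\qquad|D_j^\ell|\le\xi h/4\ \text{ on }S.$$
These choices are independent of $n,A,b$, and they give $|r_0|\le2/L\le1$.

**Part (a).** Let $s\in S_\ell$. By Lemma 2(a), the numbers $\tilde\varphi(s)-\theta_{\ell'}$ are at least $3h/2$ for $\ell'\le\ell$ and at most $-3h/2$ for $\ell'>\ell$. Leaving tier $\ell$ thus lowers the first term of (12) by at least $3\xi h/2$. The second term changes by at most $\xi h/2$.

**Part (b).** On $S_\ell$ we have $D_j=D_j^\ell$. By (10), $|d_{l,i}|=O(\lambda KR/\eta)$. For $\ell\in\{1,3\}$, Lemma 2(c) shows that the bracket in (13) equals
$$\frac\lambda\eta\big[v_i^\ell(\zeta_l+z_le_i)+O(R/K)\big].$$
For $\ell=1$, summation and $v^1\cdot e=0$ give (2). For $\ell=3$, using $v^3\cdot e=1$, we obtain
$$D_j(s)/\lambda=b_j-\zeta_j-\kappa_3z_j+(v^3\cdot\mathbf 1)(B\zeta)_j+(Bz)_j+O(R/K).$$
Since $B-\kappa_3I=A$, this is (3). ∎

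## F PROOF OF THEOREM 3

We prove (a) to (c) with errors $O(1/K)$ and then fix $K$ large in terms of $f$ and $\delta$.

Choose $C$ such that $\varepsilon=(2n)^{-C}$ satisfies
$$\varepsilon^{1-a}\le K^{-2}\omega\nu_0,\qquad nL\varepsilon\le K^{-3}\min(\xi h\omega\nu_0,\lambda)$$
for all $n$. This is possible because $L$, $1/\omega$ and $1/\lambda$ are polynomially bounded in $n$.

Call an agent *careful* if $\Delta J_\alpha\le\varepsilon$. Each start state has probability $1/n$. Hence a careful agent puts probability at most $nL\varepsilon/\Delta$ on actions whose value $LQ$ is at least $\Delta$ below the maximum. By Lemma 3, a careful agent of type $s\in S_\ell$ in state $j$

- leaves tier $\ell$ with probability at most $K^{-3}\omega\nu_0$, and
- plays $(\ell,\operatorname{sign}D_j(s))$ with probability $1-O(K^{-2})$ if $|D_j(s)|\ge\lambda/K$.

**Balancing.** Suppose that, outside a set of agents of Lebesgue measure at most $\varepsilon$, every agent is careful or has type in $S_3$ and uses only tier $3$. We claim that $\|\zeta\|_\infty=O(1/K)$.

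As $w$ is decreasing, the exceptional agents have $w$-weighted mass at most $\varepsilon^{1-a}$. Their types therefore have $\nu$-measure at most $K^{-2}\nu_0$. The same bound holds for the types outside $\bigcup_\ell S_\ell$. Since the range of types has $\nu$-measure $1/\omega$, the first property of careful agents gives, for $\ell\in\{1,3\}$,
$$z_j^\ell=\frac1{\nu(S_\ell)}\int_{S_\ell}\big[\pi_0^s((\ell,+1)\mid j)-\pi_0^s((\ell,-1)\mid j)\big]\,\nu(ds)+O(K^{-2}). \tag{14}$$
In particular $|z_j^\ell|\le1+O(K^{-2})$ and $R=O(1)$.

Suppose that $\zeta_j\ge C_1/K$, where $C_1=O(1)$ is sufficiently large. Then (2) gives $D_j\le-\lambda$ on $S_1$, and (14) gives $z_j^1\le-1/2$. But then $\zeta_j\le-K/2+O(1)<0$, a contradiction. The case $\zeta_j\le-C_1/K$ is symmetric, which proves the claim. Now (3) becomes
$$D_j(s)=\lambda\big[g_j(z)+O(1/K)\big]\qquad(s\in S_3). \tag{15}$$

**Part (a).** An $\varepsilon$-NE satisfies the hypothesis above. If $|g_j(z)|\ge C_2/K$ for a sufficiently large $C_2=O(1)$, then $D_j$ has the sign of $g_j(z)$ and modulus at least $\lambda/K$ on $S_3$. By (14), $z_j=\operatorname{sign}g_j(z)+O(K^{-2})$. Both in this case and when $|g_j(z)|<C_2/K$, we obtain $|g_j(z)|-z_jg_j(z)=O(1/K)$.

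**Part (b).** Require all agents with types in $S_3$ to play $(3,\sigma_j)$ in state $j$. The other agents have an equilibrium under this constraint, by the following standard argument of Schmeidler (1973).

Map each $m_1\in\mathcal P(\mathcal X)$ to the set of loads generated when almost all unconstrained agents best respond to it. This set is nonempty, and it is convex because the load is affine in the policies at time $0$. The map has a closed graph. Indeed, along a convergent sequence of loads, pass to a weak\* limit of the responses. An action that is strictly suboptimal for an agent at the limit is eventually unused by her, so the limiting policy is a best response almost everywhere. Kakutani's theorem gives a fixed point.

The balancing argument applies to the resulting ensemble. Equation (14) gives $z=\sigma+O(K^{-2})$. By (15), $\sigma_jD_j\ge\lambda(\delta-O(1/K))>0$ on $S_3$. Together with Lemma 3(a), this shows that $(3,\sigma_j)$ is the *unique* best action of every constrained agent in state $j$. The ensemble is therefore a NE.

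**Part (c).** Put $\Lambda=L/\lambda$, and let an argument $\tau$ refer to the ensemble $\boldsymbol\pi_{\Lambda\tau}$. The scores are $\lambda^{-1}\int_0^{\tau^-}LQ\,d\tau'$. Here $\tau^-=\tau$ for CTOMD, and otherwise $\Lambda\tau^-$ is the time of the last update. In both cases $0\le\tau-\tau^-\le\lambda$.

By Lemma 3(a), an agent of type $s\in S_\ell$ leaves tier $\ell$ with probability at most
$$8e^{-\xi h\tau^-/\lambda}\le24e^{-\xi h\tau/\lambda}.$$
Conditionally on tier $\ell$, her mean sign in state $j$ is $\tanh Y_j(s,\tau)$, where
$$Y_j(s,\tau)=\frac1\lambda\int_0^{\tau^-}D_j(s)\,d\tau'=\frac1\lambda\int_0^{\tau}D_j(s)\,d\tau'+O(K^{-2}).$$
Define $\chi_0(\tau)=24(\omega\nu_0)^{-1}e^{-\xi h\tau/\lambda}$. Although $\chi_0(0)$ can be large,
$$\int_0^\infty\chi_0=\frac{48\eta^2}{n\xi h}\le48K^{-2}.$$
As in (14), for $\ell\in\{1,3\}$ we obtain
$$z_j^\ell(\tau)=\frac1{\nu(S_\ell)}\int_{S_\ell}\tanh Y_j(s,\tau)\,\nu(ds)+O\big(K^{-2}+\chi_0(\tau)\big). \tag{16}$$
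Hence $R=O(1+\chi_0)$ and $\int_0^\tau R=O(1+\tau)$. Let $Z(\tau)=\int_0^\tau\zeta$. Integrating (2) and (3) gives
$$Y_j(s,\tau)=-K\kappa_1Z_j(\tau)+O(1+\tau)\qquad(s\in S_1), \tag{17}$$
$$Y_j(s,\tau)=\Theta_j(\tau)+(B'Z(\tau))_j+O\big((1+\tau)/K\big)\qquad(s\in S_3). \tag{18}$$

It remains to bound the accumulated imbalance $Z$. Take $C_3=O(1)$ sufficiently large. Whenever $Z_j(\tau)\ge C_3(1+\tau)/K$, equation (17) gives $Y_j\le-1$ on $S_1$. At such times, (16) implies
$$\zeta_j=Kz_j^1-(B^\top z)_j\le-K\tanh1+O(1+K\chi_0)\le O(K\chi_0)$$
for large $K$. Integrate this from the last time up to $\tau$ at which $Z_j$ did not exceed the threshold. Such a time exists because $Z(0)=0$. We find
$$Z_j(\tau)\le C_3(1+\tau)/K+O\Big(K\int_0^\infty\chi_0\Big)=O\big((1+\tau)/K\big).$$
The lower bound is symmetric. Thus (18) reads $Y_j=\Theta_j+O((1+\tau)/K)$, uniformly on $S_3$. Inserting this into (16) proves (c), with $\chi$ a constant multiple of $\chi_0$.

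**Part (d).** The quantities $q,K,\theta_\ell,\nu_0,v^\ell,\xi,\eta,C_0$ are rational constants determined by $a,f,\delta$. The game and the map $z$ in (10) are obtained from them and from $(A,b)$ by explicit rational formulas of polynomial size. ∎

## G PROOF OF THEOREM 4

**Part (a).** Apply Theorem 3 with $A=I$, $b=0$ and $\delta=1/5$. For each $\sigma\in\{\pm1\}^n$ some NE has $\|z-\sigma\|_\infty\le1/5$. Every NE satisfies $|z_j|-z_j^2\le1/5$, so $z_j\ne1/2$. As $z$ is continuous in the load, different $\sigma$ give different connected components.

**Part (b).** We use a game in which the accumulated payoffs spiral outwards. This is the mechanism of the cycles of Shapley (1964); see Hofbauer et al. (2009) for their relation to replicator dynamics. Let
$$A=\frac13\begin{pmatrix}1&-2\\2&1\end{pmatrix},\qquad z^*=(0.01,\,0),\qquad b=-Az^*,$$
so that $g(z)=A(z-z^*)$. We choose $\delta\le10^{-3}$ below.

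*Solutions.* Let $z$ be a $0$-solution and $\varsigma\in\{\pm1\}$. If $z_1=\varsigma$, then $\varsigma g_2>0$ and so $z_2=\varsigma$. If $z_2=\varsigma$, then $\varsigma g_1<0$ and so $z_1=-\varsigma$. Together these implications exclude $|z_1|=1$ and $|z_2|=1$. Hence $g(z)=0$ and $z=z^*$. By compactness, all $\delta$-solutions satisfy $\|z\|_\infty<1/2$ when $\delta$ is small.

*Initial phase.* Let $\Theta^\circ$ solve $\dot\Theta^\circ=A(\tanh\Theta^\circ-z^*)$ with $\Theta^\circ(0)=0$. The function
$$F(\Theta)=\sum_j\log\cosh\Theta_j-z^*\cdot\Theta$$
has a unique minimizer, which is not $0$. Along $\Theta^\circ$ its derivative is $\frac13\|\tanh\Theta^\circ-z^*\|_2^2$. Thus $\Theta^\circ$ stays away from the minimizer, the derivative is bounded below by a positive constant, and $\|\Theta^\circ\|\to\infty$.

Define a norm by
$$V=\max(|V_1|,|V_2|),\qquad V_1=2\Theta_1+\Theta_2,\qquad V_2=2\Theta_2-\Theta_1,$$
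and fix $\bar\tau\ge1$ with $V(\Theta^\circ(\bar\tau))\ge17$. By Theorem 3(c), every run satisfies
$$\|z(\tau)-\tanh\Theta(\tau)\|_\infty\le\delta(2+\tau)+\chi(\tau).$$
By Gronwall's inequality, for small $\delta$ and every run,
$$V(\Theta(\bar\tau))\ge16>15+5\delta(1+\bar\tau).$$

*All later times.* For $\tau\ge1$ we have $\chi(\tau)\le\delta$, and hence $\|z(\tau)\|_\infty\le1.002$. Suppose that, at such a time,
$$V(\Theta(\tau))\ge15+5\delta(1+\tau), \tag{19}$$
and that $V=\varsigma V_j$. Since $5\Theta_1=2V_1-V_2$ and $5\Theta_2=V_1+2V_2$, we have $\varsigma\Theta_j\ge V/5\ge3+\delta(1+\tau)$. Theorem 3(c) gives
$$\varsigma z_j\ge\tanh3-2\delta\ge0.99.$$
With $\tilde z=z-z^*$, we have $\dot V_1=(4\tilde z_1-3\tilde z_2)/3$ and $\dot V_2=(3\tilde z_1+4\tilde z_2)/3$. Therefore
$$\varsigma\dot V_j\ge\frac{4\cdot0.98-3\cdot1.02}{3}>\frac14>5\delta .$$
The function $V(\Theta(\tau))$ is absolutely continuous, and its derivative agrees almost everywhere with that of a piece $\varsigma V_j$ attaining the maximum. So (19) persists for all $\tau\ge\bar\tau$, and $\|z(\tau)\|_\infty\ge0.99$ at all these times.

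Consequently $z(\tau)$ is not a $\delta$-solution. By Theorem 3(a), the claim holds with $\varepsilon_0=4^{-C}$ and $\tau_*=\Lambda\bar\tau$.

**Part (c).** We use the following theorem of Rubinstein (2018). There is a constant $\varepsilon_1>0$ such that it is PPAD-hard to find a mixed profile in which no player can gain more than $\varepsilon_1$, in polymatrix games of degree three with two actions per player and edge payoffs in $[0,1]$.

Label the actions by $\pm1$, and let $z_j$ be the mean action of player $j$. Her payoff difference between the two actions is $3g_j(z)$ for a binary linear game $(A,b)$. Her maximal gain from deviating is $\frac32(|g_j(z)|-z_jg_j(z))$.

Apply Theorem 3 with $\delta$ a small constant multiple of $\varepsilon_1$. An $|\mathcal X|^{-C}$-NE is a $(2n)^{-C}$-NE, so its vector $z$ is a $\delta$-solution. For a step policy, $z$ can be computed to within $\delta$ in polynomial time, because $\int_\alpha^\beta w=\beta^{1-a}-\alpha^{1-a}$. Projecting the result onto $[-1,1]^n$ gives a profile in which all gains are $O(\delta)$, and hence at most $\varepsilon_1$. This completes the reduction. ∎

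## H PROOF OF PROPOSITION 1

For $f(g)=cg^k$, the left side of (1) equals
$$-c\sum_{t,x}\big(m_t(x)^k-m'_t(x)^k\big)\int_{\mathcal I}w^k\big(\mu_t^\alpha(x)-\mu_t'^\alpha(x)\big)\,d\alpha,$$
whenever these integrals exist. For $k=1$ this is $-c\sum_{t,x}(m_t(x)-m_t'(x))^2\le0$.

For $k\ne1$, the functions $w$ and $w^k$ are linearly independent on $[1/2,1]$. Choose $\phi$ supported there with $|\phi|\le1/2$ and $\int w\phi>0>\int w^k\phi$. Consider the game with $T=2$, one start state and two actions that lead to two different states. Let $\boldsymbol\pi'$ be uniform, and let $\pi^\alpha$ choose the first action with probability $1/2+\phi(\alpha)$. Both target states then contribute a positive term, so (1) fails.

Finally, suppose that $f$ is not a power cost. Take the two NE for $\sigma=\pm1$ in the game of Theorem 4(a) with $n=1$. Since both are equilibria, the integrand in (1) is nonnegative almost everywhere. By the proof of Theorem 3(b), the agents with types in $S_3$ have unique best actions, and these differ between the two equilibria. The integrand is positive for these agents, so (1) fails again. ∎
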